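# Sample limits for learning partially observed meshed grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article determines how many voltage samples are needed to learn a class of meshed grids with hidden buses. We use linearized power flow with independent Gaussian injections, cycles of length at least five, and hidden buses at least three hops apart. The grids have at most $N$ non-reference buses, each of degree of order $\Delta$, and obey bounds on line parameters, injection variances and local voltage variances. For large $\Delta$ and $N\ge\Delta^{10}$, the sample complexity is $\Theta(\Delta^2\log N)$ when all buses are observed and $\Theta(\Delta^3\log N)$ when some may be hidden. A polynomial-time algorithm succeeds with $O(\Delta^4\log N)$ samples, and under the planted clique conjecture the exponent four cannot be lowered. The last two lower bounds need only one hidden bus, identical lines and identical loads. The algorithms cover DC flow, and linearized AC flow with a common $r/x$ ratio.

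**Keywords**—distribution grids, topology, hidden nodes, sample complexity, planted clique.

## I. INTRODUCTION

Voltage fluctuations carry information about which lines of a grid are in service, and many methods use them to estimate topology [1]. When every bus is metered, signs in the inverse voltage covariance identify any triangle-free grid [2]. If the injection covariance is also known, a convex estimator succeeds from $O(\Delta^2\log N)$ samples on $N$ buses of degree at most $\Delta$, under incoherence and regularity conditions [3]. Hidden buses have been handled in radial grids with the help of injection statistics [4].

Doddi, Deka and Salapaka [5] proposed to learn meshed grids with hidden buses from voltages alone. They assume cycles of length at least five and hidden buses at least three hops apart. A semidefinite program splits the observed inverse covariance into sparse and low-rank parts, and the topology is read from the sparse part. A more structured decomposition was developed in [6]. The simulations in [5] reach exact recovery on 33 buses at about $10^5$ samples, but no bound on the sample size is proved there. The general theory of such decompositions [7] requires incoherence and a sample size at least proportional to the number of observed variables.

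This leaves open whether a better algorithm could learn a grid with a few isolated hidden buses as cheaply as a fully observed one. We show that it cannot. To our knowledge, no sample lower bound was previously known for this setting.

### A. Contribution

We keep the assumptions of [5], take Gaussian injections, and add bounds on degrees, parameters and local voltage variances (Assumption 4). For large $\Delta$ and $N\ge\Delta^{10}$, we prove the following sample bounds.

| Setting | Necessary | Sufficient |
|---|---|---|
| No hidden bus | $\Omega(\Delta^2\log N)$ | $O(\Delta^2\log N)$, polynomial time |
| Hidden buses, any algorithm | $\Omega(\Delta^3\log N)$ | $O(\Delta^3\log N)$ |
| Hidden buses, polynomial time | more than $\Delta^{4-\varepsilon}$ for each $\varepsilon>0$, under the planted clique conjecture | $O(\Delta^4\log N)$ |

Partial observability thus costs one factor of $\Delta$ in information, and conditionally a second factor in computation. The lower bounds in the last two rows hold even for deciding whether a single hidden bus is present. They apply to every larger class of grids, including that of [5]. The upper bounds allow any number of hidden buses and use no sparse plus low-rank decomposition.

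The lower bounds rest on an explicit grid whose observed voltages are close to an instance of sparse principal component analysis. We then use tools developed for that problem: the second-moment method of [8] and the planted clique reductions of [9]–[12]. Our contributions are the grid construction, its error estimate, and the matching algorithms.

Section II sets up the model. Section III analyzes the observed voltages and constructs the hard grids. Section IV proves the lower bounds, Section V gives the algorithms, and Section VI concludes.

## II. POWER GRID BASICS

**Notation:** A grid is a connected graph with a reference bus $0$. The other buses are *load buses*, divided into an observed set $\mathcal O$ and a hidden set $\mathcal H$. Substations held at the reference voltage are merged into bus $0$. The *family* of a hidden bus is its set of observed neighbors, and two members of a family are *siblings*. A vector is $\Delta$-*sparse* if it has at most $\Delta$ non-zero entries. We write $\|\cdot\|$ for the Euclidean or operator norm and $1_S$ for the indicator vector of $S$. Logarithms are natural.

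Let $H$ be the reduced Laplacian weighted by the susceptances $\beta_{ij}$. Under DC power flow (DC-PF), phases and injections at the load buses satisfy
$$H\theta=p. \tag{1}$$

**Assumption 1:** Every cycle has length at least five.

**Assumption 2:** The injections $p_i\sim\mathcal N(0,d_i)$ are independent across buses and samples.

**Assumption 3:** Hidden buses have degree at least two and are pairwise at least three hops apart.

These assumptions alone do not give a finite sample complexity. Consider the path $0,1,h,2$ with $h$ hidden and all parameters equal to one. Compare it with the path $0,1,2$ with $\beta_{01}=1$, $\beta_{12}=3/5$, $d_1=6/5$ and $d_2=9/5$. In both grids, $(\theta_1,\theta_2-\theta_1)$ has covariance $\left[\begin{smallmatrix}3&3\\3&5\end{smallmatrix}\right]$.

We therefore fix a constant $\kappa\ge20$ and impose the following for an integer $\Delta$.

**Assumption 4:**

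- (a) All susceptances and injection variances lie in $[1/\kappa,\kappa]$.
- (b) Every load bus has degree in $[\Delta/\kappa,\Delta]$. The degree of the reference bus is unrestricted.
- (c) For every $\Delta$-sparse $a$, the standard deviation of $a^T\theta^{\mathcal O}$ is at most $\kappa\|a\|/\Delta$.

Since $\|H\|\le2\kappa\Delta$, condition (c) says that local voltage fluctuations are within a constant factor of the smallest possible.

Let $\mathcal C(N,\Delta)$ be the class of grids with at most $N$ load buses that satisfy Assumptions 1–4. An algorithm receives $\Delta$, $\kappa$ and samples of $\theta^{\mathcal O}$. It *learns* a class if, on every grid in the class, it outputs the lines between load buses with probability at least $2/3$, up to the names of the hidden buses.

Throughout, $\Delta$ is sufficiently large in terms of $\kappa$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\kappa$.

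**Note:** Consider the linearized AC model (LC-PF) of [5] with a common ratio, so that the conductances are $g_{ij}=\varrho\beta_{ij}$. Its equations become
$$H(\varrho v+\theta)=p,\qquad H(v-\varrho\theta)=q .$$
If $p$ and $q$ are independent and standard Gaussian, one LC-PF sample is equivalent to two DC-PF samples. Our lower bounds therefore hold for LC-PF with the sample size halved. Also, $\theta$ satisfies Eq. 1 with injections $(p-\varrho q)/(1+\varrho^2)$. Our algorithms apply whenever the assumptions hold for these injections.

## III. VOLTAGE STATISTICS WITH HIDDEN BUSES

### A. The observed inverse covariance

Let $\Sigma$ be the covariance of $\theta^{\mathcal O}$ and let $K=\Sigma^{-1}$. Let $\mathcal N_2(i)$ be the set of buses reachable from $i$ by at most two lines between observed buses, including $i$ itself. The next result shows that lines appear in $K$ at scale $\Delta$, while hidden buses appear at scale one.

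**Lemma 1.** *There are constants $\tau>0$ and $L\ge6\tau$ such that the following hold for every grid in $\mathcal C(N,\Delta)$ and all observed $i\ne j$.*

- *(a) Row $i$ of $K$ has $\ell_1$ norm at most $L\Delta^2$. Its part outside $\mathcal N_2(i)$ has $\ell_1$ norm at most $L\Delta$.*
- *(b) If $i,j$ are adjacent, then $K_{ij}\le-\tau\Delta$.*
- *(c) If $i,j$ are not adjacent, then $|K_{ij}|\le L$. In this case $K_{ij}\le-6\tau$ if they are siblings, and $K_{ij}\ge-\tau$ otherwise.*

*Proof:* Let $J=H\,\mathrm{diag}(d)^{-1}H$ and $t_i=H_{ii}/d_i=\Theta(\Delta)$. By Assumption 1,

- $J_{ii}=d_it_i^2+O(\Delta)$;
- $J_{ij}=-\beta_{ij}(t_i+t_j)$ if $i,j$ are adjacent;
- $J_{ij}=\beta_{ir}\beta_{jr}/d_r$ if $i,j$ have a common load neighbor $r$, which is then unique;
- $J_{ij}=0$ otherwise.

Each row of $J$ thus has $\ell_1$ norm $O(\Delta^2)$. As observed in [5], Assumption 3 makes the hidden block of $J$ diagonal. Schur's formula gives
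$$K_{ij}=J_{ij}-R_{ij},\qquad R_{ij}=\sum_{h\in\mathcal H}\frac{J_{ih}J_{jh}}{J_{hh}}. \tag{2}$$

Every bus has at most one hidden neighbor. Hence $J_{ih}\neq0$ for at most one hidden bus adjacent to $i$, and for at most $\Delta$ others. It follows that $\sum_h|J_{ih}|=O(\Delta)$, and so $\sum_j|R_{ij}|=O(\Delta)$. Outside $\mathcal N_2(i)$, the observed entries of row $i$ of $J$ are non-zero only at the siblings of $i$, where they are $O(1)$. This proves (a).

In $R_{ij}$, hidden buses adjacent to neither $i$ nor $j$ contribute at most $\Delta$ terms of size $O(\Delta^{-2})$. Those adjacent to exactly one of them contribute at most two terms of size $O(\Delta^{-1})$. For non-siblings we therefore have $K_{ij}=J_{ij}+O(\Delta^{-1})$. This proves (b), since adjacent buses are not siblings, and it proves (c) for non-siblings.

For siblings with hidden neighbor $h$,
$$K_{ij}=\frac{\beta_{ih}\beta_{jh}}{d_h}\left[1-\Big(1+\frac{t_i}{t_h}\Big)\Big(1+\frac{t_j}{t_h}\Big)\right]+O(\Delta^{-1})=-\Theta(1).$$
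This completes (c). ■

### B. Grids with one hidden bus

We first build a feeder from a Wenger graph [13]. Choose a prime $\ell$ with $\Delta/2\le\ell\le\Delta-1$. The feeder has a bus for each *point* $x\in\mathbb F_\ell^6$ and a bus for each *block*
$$\{x+s(1,t,\dots,t^5):s\in\mathbb F_\ell\},\qquad x\in\mathbb F_\ell^6,\ t\in\mathbb F_\ell .$$
There are $\ell^6$ points and $\ell^6$ blocks. Join each block to its $\ell$ points. Call a point *grounded* if $x_1=0$, and join it to the reference. All susceptances and injection variances equal one.

Each point lies in $\ell$ blocks, and each block contains exactly one grounded point. Two points therefore have at most one common neighbor, counting the reference. The graph is bipartite, so its cycles have length at least six. The block directions span $\mathbb F_\ell^6$, so the feeder remains connected when the reference is deleted.

Let $F$ be the reduced Laplacian of the feeder. Fix one grounded point, called the *tie bus*, with indicator vector $e$.

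**Lemma 2.** *For every $\Delta$-sparse $a$, we have $\|F^{-1}a\|\le16\|a\|/\Delta$. Moreover, $f=F^{-1}e$ can be written as $f_0e+\eta$, where $0<f_0\le16/\Delta$, $\eta\perp e$ and $\|\eta\|=O(\Delta^{-3/2})$.*

*Proof:* Let $\mathcal W$ be the space of vectors that are constant on each of three classes: grounded points, blocks, and other points. Both $\mathcal W$ and $\mathcal W^\perp$ are invariant under $F$.

Let $\Lambda$ be the point–block incidence matrix. As in [14], the additive character of $\mathbb F_\ell^6$ with frequency $\xi$ is an eigenvector of $\Lambda\Lambda^T$. Its eigenvalue is $\ell$ times the number of roots of $\sum_j\xi_jt^{j-1}$, which is at most $5\ell$ for $\xi\ne0$. A vector in $\mathcal W^\perp$ sums to zero over the points. On $\mathcal W^\perp$, the eigenvalues of $F$ are therefore at least $\ell-\sqrt{5\ell}\ge\ell/2$.

If $y\in\mathcal W$ has values $y_0,y_1,y_2$ on the three classes, then
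$$y^TFy=\ell^5E,\qquad E=y_0^2+\ell(y_0-y_1)^2+\ell(\ell-1)(y_1-y_2)^2 .$$
By Cauchy–Schwarz, each $y_j^2\le2E$, so $\|y\|^2\le4\ell^6E$. On $\mathcal W$, the eigenvalues of $F$ are therefore at least $1/(4\ell)$.

Each class has at least $\ell^5$ buses. The projection of a $\Delta$-sparse $a$ on $\mathcal W$ thus has norm at most $\sqrt{\Delta/\ell^5}\,\|a\|\le\sqrt2\|a\|/\ell^2$. Consequently,
$$\|F^{-1}a\|\le(2+4\sqrt2)\|a\|/\ell\le16\|a\|/\Delta .$$

In particular, $f_0=e^TF^{-1}e\in(0,16/\Delta]$. Let $b$ be the indicator of the $\ell$ blocks through the tie bus. Then $Fe=(\ell+1)e-b$, so $f=(e+F^{-1}b)/(\ell+1)$. Hence $\|\eta\|\le\|F^{-1}b\|/(\ell+1)=O(\Delta^{-3/2})$. ■

Let $\mathcal G_\emptyset$ consist of $M$ copies of the feeder that share the reference, with all load buses observed. For $S\subset\{1,\dots,M\}$ of size $k\in[\Delta/2,\Delta]$, define $\mathcal G_S$ as follows. In each feeder of $S$, disconnect the tie bus from the reference and connect it instead to one new hidden bus $h$.

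The grid $\mathcal G_S$ is connected and bipartite. Two neighbors of $h$ have no other common neighbor, so its cycles still have length at least six.

Put $X=(I_M\otimes F)\theta^{\mathcal O}$. This invertible transformation of the data does not depend on $S$. Under $\mathcal G_\emptyset$, the vector $X$ is standard Gaussian.

**Lemma 3.** *The grids $\mathcal G_\emptyset$ and $\mathcal G_S$ satisfy Assumptions 1–4, whether or not $h$ is observed. Under $\mathcal G_S$,*
$$\mathrm{Cov}(X)=I+A_S,\qquad A_S=1_S1_S^T\otimes(ww^T-zz^T), \tag{3}$$
*where $w\neq0$ and $z$ are efficiently computable from $F$ and $k$, and*
$$\|w\|^2=O(\Delta^{-2}),\qquad\|z\|^2=O(\Delta^{-3}).$$

*Proof:* The flow equations at the observed buses and at $h$ are
$$X=p^{\mathcal O}+\theta_h(1_S\otimes e),\qquad k\theta_h-(1_S\otimes e)^T\theta^{\mathcal O}=p_h .$$
Substituting the first into the second gives
$$\theta_h=\sigma\big(p_h+(1_S\otimes f)^Tp^{\mathcal O}\big),\qquad\sigma=\frac1{k(1-f_0)}. \tag{4}$$
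Therefore $\mathrm{Cov}(X)=I+1_S1_S^T\otimes B$, where
$$B=\alpha ee^T+\sigma(e\eta^T+\eta e^T),\qquad\alpha=2\sigma f_0+\sigma^2(1+k\|f\|^2).$$
Lemma 2 gives $\sigma^2\le\alpha=O(\Delta^{-2})$. Set $z=\sigma\eta/\sqrt\alpha$ and $w=\sqrt\alpha\,e+z$. Then $B=ww^T-zz^T$ and $\|z\|\le\|\eta\|$. This proves Eq. 3 and the norm bounds.

Of the assumptions, only 4(c) remains to be checked. For $\mathcal G_\emptyset$ it follows from Lemma 2. For $\mathcal G_S$,
$$a^T\theta^{\mathcal O}=a^T(I_M\otimes F^{-1})p^{\mathcal O}+\theta_h\,a^T(1_S\otimes f).$$
The first term has standard deviation at most $16\|a\|/\Delta$. By Eq. 4, that of $\theta_h$ is at most $3/\Delta$, so the second term contributes $O(\Delta^{-3/2})\|a\|$. If $h$ is observed, its coordinate adds at most $3\|a\|/\Delta$. The total is below $20\|a\|/\Delta$. ■

The hidden bus thus adds a positive rank-one term of norm $O(\Delta^{-1})$ to the covariance, and a negative one of norm $O(\Delta^{-2})$. The negative term cannot be seen with $o(\Delta^4)$ samples, even if $S$ is known. This is what allows the reduction below to reach the exponent four.

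## IV. LOWER BOUNDS FOR PARTIALLY OBSERVED VOLTAGES

A test *detects the hidden bus* if, with probability at least $2/3$, it answers "no" on $\mathcal G_\emptyset$ and "yes" on each $\mathcal G_S$. Every learning algorithm gives such a test.

### A. Bounds for all algorithms

**Theorem 1.** *Let $N\ge\Delta^{10}$.*

- *(a) Learning $\mathcal C(N,\Delta)$ requires at least $c\Delta^3\log N$ samples. So does detecting the hidden bus, with $M=\lfloor(N-1)/(2\ell^6)\rfloor$ feeders.*
- *(b) Learning the fully observed grids in $\mathcal C(N,\Delta)$ requires at least $c\Delta^2\log N$ samples.*

*Proof:* We have $M\ge N/(3\Delta^6)$, so $\Delta^2/M\le3N^{-1/5}$. Choose $S$ uniformly among the sets of size $k=\Delta$.

(a) Write $P_A=\mathcal N(0,I+A)$. For $\|A\|,\|A'\|<1$, Gaussian integration gives
$$\int\frac{dP_A\,dP_{A'}}{dP_0}=\det(I-AA')^{-1/2}.$$
Let $S'$ be an independent copy of $S$ and let $j=|S\cap S'|$. By Eq. 3, $A_SA_{S'}$ has at most two non-zero eigenvalues, each in $[0,Cj^2\Delta^{-4}]$. Since $j\le\Delta$, the $\chi^2$ divergence of the $n$-sample mixture over $S$ from the law under $\mathcal G_\emptyset$ satisfies
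$$1+\chi^2=\mathbb E\det(I-A_SA_{S'})^{-n/2}\le\mathbb E\exp(Cnj/\Delta^3).$$

Any $r$ given elements all lie in $S'$ with probability at most $(\Delta/M)^r$. Binomial expansion then gives $\mathbb E(1+x)^j\le(1+x\Delta/M)^\Delta$ for $x\ge0$. Hence
$$1+\chi^2\le\exp\Big(\frac{\Delta^2}{M}\,e^{Cn/\Delta^3}\Big).$$
If $Cn/\Delta^3\le(\log N)/10$, then $\chi^2=O(N^{-1/10})$. The total variation distance is then below $1/3$, and no test detects the hidden bus.

(b) Let $h$ be observed. The vector $(X,\theta_h/\sigma)$ is an invertible transformation of the data that does not depend on $S$. By Eqs. 3 and 4, its covariance minus the identity has diagonal blocks $A_S$ and $k\|f\|^2$, and off-diagonal block
$$1_S\otimes\big(f+\sigma(1+k\|f\|^2)e\big).$$
This difference has squared Frobenius norm $O(1/\Delta)$. The Kullback–Leibler (KL) divergence of one sample from the standard Gaussian is therefore $O(1/\Delta)$.

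The mutual information between $S$ and $n$ samples is thus $O(n/\Delta)$. The topology determines $S$, and $\log\binom M\Delta\ge\Delta\log(M/\Delta)\ge c\Delta\log N$. Fano's inequality proves the claim. ■

### B. Bound for polynomial-time algorithms

We use the following standard hypothesis. See [15] for the best known algorithms.

**Planted clique conjecture:** Fix $\delta\in(0,1/2)$. No randomized polynomial-time test distinguishes the random graph $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^{1/2-\delta}\rceil$ uniformly chosen vertices, with both error probabilities tending to zero.

As is customary in such reductions, real arithmetic and Gaussian sampling have unit cost.

**Theorem 2.** *Assume the planted clique conjecture and fix $\varepsilon\in(0,1)$. No polynomial-time test detects the hidden bus from $\Delta^{4-\varepsilon}$ samples for all large $\Delta$ and all $M$ with $2\ell^6M+1\le\Delta^{10}$. In particular, no polynomial-time algorithm learns $\mathcal C(\Delta^{10},\Delta)$ from $\Delta^{4-\varepsilon}$ samples for all large $\Delta$.*

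*Proof:* Suppose such a test exists. A majority vote over $O(\log\Delta)$ batches reduces its error probability to $\Delta^{-4}$, using at most $\Delta^{4-\varepsilon/2}$ samples.

Given a graph on $\nu$ vertices, set
$$n=\lfloor\nu/2\rfloor,\quad\Delta=\big\lfloor n^{1/(4-\varepsilon/2)}\big\rfloor,\quad\omega=\big\lceil\nu^{1/2-\varepsilon/20}\big\rceil,\quad M=\Big\lfloor\frac{3\Delta\nu}{4\omega}\Big\rfloor .$$
Since $2/(4-\varepsilon/2)\ge1/2+\varepsilon/16$, we have
$$n=o(\Delta^4),\qquad\frac{n\log n}{\Delta^2}=o(\omega),\qquad\Delta=o(\omega). \tag{5}$$
For large $\nu$ it follows that $M\le n$ and $2\ell^6M+1\le\Delta^{10}$. We will detect a planted clique of size $\omega$.

Take the $n\times M$ adjacency matrix between the first $n$ vertices and the next $M$. Let $T$ and $S$ be the rows and columns in the clique, both empty if none is planted. Given these sets, the entries in $T\times S$ equal one, and the rest are independent fair bits.

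If a clique is planted, then $|T|$ and $|S|$ are hypergeometric with means asymptotic to $\omega/2$ and $3\Delta/4$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\omega/4\le|T|\le\omega,\qquad\Delta/2\le|S|\le\Delta. \tag{6}$$
In the planted case, condition on sets $T,S$ that satisfy Eq. 6. Steps 1 and 2 adapt the Gaussian kernels and random rotations of [10]–[12].

*Step 1: From bits to Gaussians.* Let $\mu^2=1/(24\log n)$ and let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each one by a draw from $\phi_\mu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, obtained by rejection sampling from $\phi_0$.

The image of a fair bit differs from $\phi_0$ in total variation by at most
$$\int(\phi_\mu-2\phi_0)_+\le\Pr\Big[\mathcal N(0,1)>\frac{\log2}\mu-\frac\mu2\Big]\le e^{-1/(8\mu^2)}=n^{-3}.$$
Up to total variation $1/n$, the resulting matrix is therefore $Y=\mu1_T1_S^T+Z$, where $Z$ has independent standard Gaussian entries.

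We run the next two steps for every guess $(t,k)$ of $(|T|,|S|)$ allowed by Eq. 6. Let $w$ be the vector of Lemma 3 for this $k$.

*Step 2: From a mean shift to a covariance.* Independently draw $\xi\sim\mathcal N(0,I_n)$, a uniformly random orthogonal matrix $U$, and a standard Gaussian matrix $Z'$. Put
$$\rho=\min\Big\{1,\frac{\|w\|\,\|\xi\|}{\mu\sqrt t}\Big\},\qquad Y'=\rho UY+\sqrt{1-\rho^2}\,Z' .$$
Given $U$ and $\xi$, the matrix $Y'$ is $\rho\mu U1_T1_S^T$ plus a standard Gaussian matrix. If no clique is planted, $Y'$ is standard Gaussian for every guess.

With probability $1-o(1)$ we have $\|\xi\|^2\le2n$. The square of the second term in the minimum is then $O(n\log n/(\Delta^2\omega))=o(1)$ by Eq. 5. On this event, the correct guess gives $\rho\mu U1_T=\|w\|\xi'$, where
$$\xi'=\|\xi\|\,U1_T/\sqrt t .$$
Unconditionally, $\xi'\sim\mathcal N(0,I_n)$. Up to total variation $o(1)$, the rows of $Y'$ are thus independent with law $\mathcal N(0,I_M+\|w\|^21_S1_S^T)$.

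*Step 3: From the covariance to voltages.* Let $\hat w=w/\|w\|$. For each row $y$ of $Y'$, define $X=(X_1,\dots,X_M)$ by
$$X_i=y_i\hat w+(I-\hat w\hat w^T)\zeta_i ,$$
with fresh standard Gaussian vectors $\zeta_i$. Pass the $n$ vectors $(I_M\otimes F^{-1})X$ to the test.

If the rows are standard Gaussian, these vectors are exact samples from $\mathcal G_\emptyset$. If the rows have the law found in Step 2, then $X$ has covariance
$$V=I+1_S1_S^T\otimes ww^T\succeq I.$$
Under $\mathcal G_S$ its covariance is $V-bb^T$, with $b=1_S\otimes z$. Put $x=b^TV^{-1}b\le k\|z\|^2=O(\Delta^{-2})$. The KL divergence of $n$ true samples from $n$ such simulated samples is
$$\frac n2\big(-x-\log(1-x)\big)=O(n\Delta^{-4})=o(1).$$
By Pinsker's inequality, their total variation distance is $o(1)$.

Report a clique if the test answers "yes" for some guess. There are at most $\omega\Delta\le\Delta^3$ guesses, so a false report has probability at most $1/\Delta+1/n$. If a clique is planted, the correct guess produces "yes" with probability $1-o(1)$. The procedure takes time polynomial in $\nu$, contradicting the conjecture. ■

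## V. LEARNING ALGORITHMS THAT MATCH THE BOUNDS

### A. Thresholding in polynomial time

Let $\hat\Sigma$ be the average of $\theta^{\mathcal O}(\theta^{\mathcal O})^T$ over $n$ samples, and let $\|\cdot\|_{\max}$ denote the largest absolute entry. We use a variant of the linear program of [16]:
$$\hat K\in\arg\min\big\{\|\hat\Sigma Z-I\|_{\max}:\text{ each column of }Z\text{ has }\ell_1\text{ norm at most }L\Delta^2\big\}. \tag{7}$$
For $i<j$, declare a line if $\hat K_{ij}\le-\tau\Delta/2$. Among the remaining pairs, declare siblings if $\hat K_{ij}\le-3\tau$. Attach one hidden bus to each non-singleton component of the sibling relation.

**Theorem 3.** *For every grid in $\mathcal C(N,\Delta)$, with probability at least $1-1/N$:*

- *(a) if $n\ge C\Delta^2\log N$, the first threshold gives exactly the lines between observed buses;*
- *(b) if $n\ge C\Delta^4\log N$, the procedure gives the whole topology.*

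*Proof:* Each observed voltage has variance at most $\kappa^2/\Delta^2$. Bernstein's inequality for products of Gaussians and a union bound give, with probability at least $1-1/N$,
$$\|\hat\Sigma-\Sigma\|_{\max}\le\lambda=O\big(\Delta^{-2}\sqrt{\log N/n}\big).$$
By Lemma 1(a), $K$ is feasible in Eq. 7, so $\|\hat\Sigma\hat K-I\|_{\max}\le L\Delta^2\lambda$. Hence $\|\Sigma\hat K-I\|_{\max}\le2L\Delta^2\lambda$. Since $\hat K-K=K(\Sigma\hat K-I)$,
$$\|\hat K-K\|_{\max}\le2L^2\Delta^4\lambda=O\big(\Delta^2\sqrt{\log N/n}\big).$$
This is at most $\tau\Delta/4$ in case (a) and at most $\tau$ in case (b). By Lemma 1, the respective thresholds are correct. Families are disjoint and hidden buses are non-adjacent, so the sibling relation determines all remaining lines between load buses. ■

### B. Reaching the statistical limit

To save a factor of $\Delta$, we estimate averages of entries of $K$. Suppose the lines between observed buses are known. For disjoint non-empty sets $P,Q\subset\mathcal O$ of size at most $\Delta$, let $\bar K(P,Q)$ be the average of $K$ over $P\times Q$. Put
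$$\mathcal A=\bigcup_{i\in P\cup Q}\mathcal N_2(i),\qquad|\mathcal A|\le4\Delta^3 .$$
Let $W$ be the sum of $\theta_{\mathcal A}\theta_{\mathcal A}^T$ over $n$ samples. Let $\tilde K(P,Q)$ be the average of $(n-|\mathcal A|+1)W^{-1}$ over $P\times Q$.

**Lemma 4.** *Fix $P,Q$, and let $n\ge8\Delta^3$ and $1\le x\le cn$. With probability at least $1-4e^{-x}$,*
$$|\tilde K(P,Q)-\bar K(P,Q)|\le\frac C\Delta+C\Delta^2\sqrt{\frac{x}{n|P||Q|}} .$$

*Proof:* Let $\mathcal B=\mathcal O\setminus\mathcal A$. Schur's formula gives
$$K':=(\Sigma_{\mathcal{AA}})^{-1}=K_{\mathcal{AA}}-K_{\mathcal{AB}}(K_{\mathcal{BB}})^{-1}K_{\mathcal{BA}},\qquad(K_{\mathcal{BB}})^{-1}\preceq\Sigma_{\mathcal{BB}} .$$
For $i\in P\cup Q$, let $y_i$ be row $i$ of $K$ restricted to $\mathcal B$. By Lemma 1, $\|y_i\|_\infty\le L$ and $\|y_i\|_1\le L\Delta$. Thus $y_i/L$ is a convex combination of $\Delta$-sparse vectors with entries in $\{0,\pm1\}$.

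Assumption 4(c) now gives $y_i^T\Sigma_{\mathcal{BB}}y_i\le L^2\kappa^2/\Delta$. By Cauchy–Schwarz, $|K'_{ij}-K_{ij}|\le L^2\kappa^2/\Delta$ on $P\times Q$. This accounts for the first term.

For a fixed $a\ne0$, the ratio $a^TK'a/a^TW^{-1}a$ is $\chi^2$-distributed with $n-|\mathcal A|+1\ge n/2$ degrees of freedom [17, Theorem 3.2.12]. Hence, with probability at least $1-2e^{-x}$,
$$(n-|\mathcal A|+1)\,a^TW^{-1}a=\big(1+O(\sqrt{x/n})\big)\,a^TK'a .$$
Apply this to $a_\pm=1_P/\sqrt{|P|}\pm1_Q/\sqrt{|Q|}$, for which $a_\pm^TK'a_\pm\le2\|K\|\le2L\Delta^2$. For any symmetric matrix, the difference of its quadratic forms at $a_+$ and $a_-$ is $4\sqrt{|P||Q|}$ times its average over $P\times Q$. This gives the second term. ■

Set $k_0=\lfloor\Delta/(2\kappa)\rfloor$ and $k_1=\lfloor\tau k_0/(2L)\rfloor$. Both are $\Theta(\Delta)$, and $k_1\le k_0/12$. Every family has at least $k_0$ members.

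A *seed* is a set of $k_0$ pairwise non-adjacent observed buses in which all disjoint subsets $P,Q$ of size $k_1$ satisfy $\tilde K(P,Q)\le-3\tau$. Algorithm 1 uses a seed to locate most of one family, and then identifies that family exactly with fresh samples.

---

**Algorithm 1** Topology learning with the optimal order of samples

**Input:** Three independent batches of $n$ samples of $\theta^{\mathcal O}$.
**Output:** The lines between load buses.

1. Find the lines between observed buses from batch 1, as in Theorem 3(a). Set $\mathcal R\leftarrow\mathcal O$.
2. Using batch 2, find the lexicographically first seed $\Omega\subset\mathcal R$. Stop if there is none.
3. For each $i\in\mathcal R$, let $Q_i$ be $\Omega$ with $i$ and its neighbors removed.
4. Using batch 3, set $\hat\Gamma=\{i\in\mathcal R:\tilde K(\{i\},Q_i)\le-3\tau\}$. Stop if $\hat\Gamma$ is empty.
5. Add a hidden bus joined to $\hat\Gamma$, remove $\hat\Gamma$ from $\mathcal R$, and return to Step 2.

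---

**Theorem 4.** *If $n\ge C\Delta^3\log N$, Algorithm 1 recovers the topology of every grid in $\mathcal C(N,\Delta)$ with probability at least $1-2/N$.*

*Proof:* Step 1 fails with probability at most $1/N$. Assume it succeeds. Apply Lemma 4 to batch 2 with $x=(2k_1+2)\log N$. Except with probability $4/N^2$, all pairs $P,Q$ of size $k_1$ have estimation error
$$O\big(\Delta^{-1}+\sqrt{\Delta^3\log N/n}\big)\le\tau. \tag{8}$$
Fix a second batch for which this holds. By Lemma 1(c), every $k_0$-subset of a family is then a seed.

Conversely, we show that every seed has fewer than $k_1$ buses outside one family. Partition the seed into its intersections with the families, and singletons for the remaining buses. If sets $P,Q$ of size $k_1$ met no common part, then $\bar K(P,Q)\ge-\tau$. This would give $\tilde K(P,Q)\ge-2\tau$, which is impossible in a seed.

If every part had fewer than $k_1$ elements, some union of parts would have size in $[k_1,2k_1)$. That union and its complement would contain such sets $P,Q$. Hence some part has at least $k_1$ elements and lies in a family $\Gamma$. By the same argument, its complement in the seed has fewer than $k_1$ elements.

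Next consider Step 3 for this seed. At most one member of $\Gamma$ is removed in forming $Q_i$, since otherwise there would be a cycle of length three or four. The fraction of $Q_i$ outside $\Gamma$ is therefore at most $k_1/k_0\le\tau/(2L)$. Lemma 1(c) gives
$$\bar K(\{i\},Q_i)\le-5\tau\ \text{ if }i\in\Gamma,\qquad\bar K(\{i\},Q_i)\ge-\tfrac32\tau\ \text{ if }i\notin\Gamma .$$
Step 4 thus returns exactly $\Gamma$ whenever its estimation errors are at most $\tau$.

To control those errors, consider the ideal run that always removes the true family $\Gamma$. Its at most $N^2$ pairs $(\{i\},Q_i)$ do not depend on batch 3, and each has $|Q_i|=\Theta(\Delta)$. Lemma 4 with $x=4\log N$ shows that all of them satisfy Eq. 8, except with probability $4/N^2$. By induction, the actual run then agrees with the ideal run.

In that run a seed exists exactly as long as a family remains, so every family is found. The total failure probability is at most $1/N+8/N^2\le2/N$. ■

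**Computational Complexity:** Eq. 7 is a linear program of size polynomial in $N$. Algorithm 1 takes $N^{O(\Delta)}$ operations after the sample covariances are formed. The search for seeds is its only step that is not polynomial. Under the planted clique conjecture, Theorem 2 rules out a polynomial-time replacement at the same sample size.

## VI. CONCLUSION

For Gaussian injections and grids satisfying Assumptions 1–4, with large $\Delta$ and $N\ge\Delta^{10}$, one hidden bus raises the sample complexity of topology learning from $\Theta(\Delta^2\log N)$ to $\Theta(\Delta^3\log N)$. Under the planted clique conjecture, the best exponent of $\Delta$ in polynomial time is four, and a linear program attains it. The same limit applies to any polynomial-time refinement of the decomposition in [5].

These results describe growth with the degree and do not give numerical sample sizes for small test feeders. Our hard grids have many lines at the reference bus, as when many substations supply one network. It remains open whether the computational bound persists when the reference also has degree at most $\Delta$, and whether the upper bounds extend to unequal $r/x$ ratios.
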